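# Convergence of Q-learning and information set tree search in imperfect-information games

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- Treats a player with perfect recall as a hierarchy of learners, one per information set.
- Shows that local updates have no regret when deeper information sets learn faster.
- Proves that, in zero-sum self-play, the current strategy of the slower player becomes minimax.
- Gives a two-decision game in which a common step-size schedule causes linear regret.

## ABSTRACT

Q-learning and Information Set Monte Carlo Tree Search are local: every information set learns from its own visits, without knowing how likely it was to be reached. Equilibrium guarantees for such methods cover normal-form and simultaneous-move games, whereas algorithms for general imperfect information rely on reach probabilities, a separate sampling policy, or modified payoffs. In this paper, we show that none of these is needed. We transfer the timescale separation of Feudal Q-learning to the successive decisions of one player. The resulting rule, with either bootstrapped or Monte Carlo targets, has sublinear regret against arbitrary opponents in every finite game with perfect recall. In zero-sum self-play against a faster copy, the exploitability of its current strategy tends to zero almost surely, at a polynomial rate. Lastly, an example shows that the regret guarantee fails without the separation.

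## 1. Introduction

Hidden information is a basic feature of card games, auctions and security problems. Two popular ways of learning in such games are borrowed from single-agent problems. One is to let every player run Q-learning [1] on its information sets. The other is Information Set Monte Carlo Tree Search (ISMCTS) [2], whose multiple-observer version places a bandit algorithm at every information set of every player and feeds it the payoffs of the simulations passing through. Both methods are *local*, since an information set uses nothing but its own visits. Standard versions of both remain exploitable in experiments [3,4]. Convergence of local rules has been proved for normal-form games [5], perfect-information games [6] and simultaneous-move games [7,8], where one can argue one subgame at a time. To the best of our knowledge, it has remained open whether a local rule can learn a minimax strategy in every zero-sum game with perfect recall. The goal of this work is to show that it can.

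The obstacle is a sampling bias, discussed for actor-critic methods in [9]. Regret decomposes over information sets only if episodes are weighted without regard to the player's own earlier choices [10]. A local learner, however, sees an episode only when those choices lead to it. Outcome-sampling methods remove the bias by dividing by the player's reach probability [11,12]. Other methods avoid it by sampling from a fixed policy instead of the learned one [13,14]. Hierarchies of bandit algorithms face the same difficulty. There, upper levels pass down sampling probabilities or reweighted losses [15,16], while the message-free scheme in [17] requires stationary rewards.

Our starting point is the Feudal Q-learning scheme of Manenti and Iannelli [18]. They regard the levels of one agent as separate Q-learners, each in a Markov Decision Process (MDP) shaped by the other. They address the resulting non-stationarity by making the lower level faster, in the sense of two-timescale Stochastic Approximation [19]. A player with perfect recall is also a hierarchy: an early decision selects which of the later learners are called. If later decisions learn faster, then the unknown reach probability is nearly constant for as long as they need to adapt, and a constant weight causes no bias. We take this principle from [18], but none of its theorems. Against an arbitrary opponent the fast variables need not settle, so we use a pathwise estimate in place of the ODE method.

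The closest works are [20,21]. In [20], a policy gradient method based on action values has best-iterate convergence to a regularized equilibrium in self-play. That method already uses learning rates that increase with depth. In [21], global convergence is proved for alternating regularized policy gradient. Both works add to the payoff a regularizer built from the policies along the trajectory. Our rule uses only the player's own payoff and local visit counts, it may bootstrap, and its regret bound holds against any opponent. We also use three older ideas. The normalization of the update by the probability of the chosen action comes from [5,22]. Letting one player adapt faster than the other appears in [5,23,24]. The passage from averages to the last iterate follows the suffix-averaging argument of [25].

The contributions of this work are the following:

- We give a local rule, Layered Q-learning, with almost surely sublinear regret in every finite game with perfect recall. Its Monte Carlo version is a selection rule for ISMCTS.
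- We prove that, in zero-sum self-play, the current strategy of the slower player approaches the minimax set almost surely. No averaging of strategies is required.
- We show that, without separation between depths, the same rule can have linear regret.

*Notation.* The Shannon entropy is $H(\cdot)$, the Kullback–Leibler divergence is $\mathrm{KL}(\cdot\|\cdot)$, and $p\cdot q$ is the inner product. The symbols $c$, $C$ and $O(\cdot)$ denote positive constants that depend only on the game and on the parameters of the algorithm. They may change from line to line. Almost surely is abbreviated a.s.

## 2. Problem formulation

Consider an extensive-form game with chance moves, played in episodes $n=1,2,\dots$ We make two standard assumptions.

**Assumption 1 (Finite game and bounded payoffs).** The game tree is finite, all chance moves have positive probability, and the payoffs, received at terminal nodes, lie in $[0,1]$.

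**Assumption 2 (Perfect recall).** All nodes of an information set $I$ share the same sequence $(I_1,a_1,\dots,I_{d-1},a_{d-1})$ of earlier information sets and actions of its owner.

We call this sequence the *own history* of $I$, and $d=d(I)$ its *depth*. Let $D$ be an upper bound on the depths of all players.

### 2.1. The MDP of one player

Fix a player, with information sets $\mathcal I$, action sets $\mathcal A(I)$ and payoff $u$. A strategy $\pi$ assigns a distribution $\pi(I)=\pi(\cdot|I)$ to every $I\in\mathcal I$. Let $\sigma$ be a distribution over the pure strategy profiles of the other players, and let $U(\pi,\sigma)$ be the expected payoff.

The probability of reaching $I$ factorizes as $x^\pi(I)\,w^\sigma(I)$, where

$$x^\pi(I):=\prod_{j<d(I)}\pi(a_j|I_j),$$

and $w^\sigma(I)\in[0,1]$ is the probability of reaching $I$ when the player follows the own history of $I$. The same factorization holds for a terminal node $z$.

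Let $\mathcal C(I,a)$ and $\mathcal Z(I,a)$ be the information sets and the terminal nodes whose own history ends with $(I,a)$. For fixed $\sigma$, the player faces an MDP that moves from $(I,a)$ to $J\in\mathcal C(I,a)\cup\mathcal Z(I,a)$ with probability $w^\sigma(J)/w^\sigma(I)$. As in [18], the dynamics seen by one learner thus depend on the policy of another.

For $W:\mathcal I\to[0,1]$, define the one-step backup $q^W$ by

$$w^\sigma(I)\,q^W(I,a)=\sum_{z\in\mathcal Z(I,a)}w^\sigma(z)u(z)+\sum_{J\in\mathcal C(I,a)}w^\sigma(J)W(J), \tag{1}$$

with $q^W(I,a)=0$ if $w^\sigma(I)=0$. The following form of the regret decomposition of [10] allows for bootstrapping.

**Lemma 1 (Payoff difference).** *For any strategies $\pi,\pi^\circ$, with $x=x^\pi$ and $x^\circ=x^{\pi^\circ}$, and for any $W$,*

$$U(\pi^\circ,\sigma)-U(\pi,\sigma)=\sum_{I\in\mathcal I}w^\sigma\Big[x^\circ\,(\pi^\circ-\pi)\cdot q^W+(x^\circ-x)\big(\pi\cdot q^W-W\big)\Big], \tag{2}$$

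*where every term is evaluated at $I$.*

For a proof, see Appendix A.

### 2.2. Local learning rules

Let $\mathcal F_n$ be the history before episode $n$. In that episode the player uses $\pi_n$ and the others use $\sigma_n$, both $\mathcal F_n$-measurable. We write $x_n=x^{\pi_n}$ and $w_n=w^{\sigma_n}$.

Every information set stores a table $Q_n(I,\cdot)$ and a counter $m_n(I)$, equal to one plus the number of its visits before episode $n$. After an episode, each visited $I$ receives a target $Y_n(I)$. One of two kinds is used throughout:

- **Monte Carlo target:** the player's payoff in the episode, as in ISMCTS.
- **Bootstrapped target:** $\max_bQ_n(J,b)$, where $J$ is the player's next information set, or the payoff if there is none, as in Q-learning.

A rule is *local* if $\pi_n(I)$ is computed from the table and counter of $I$, and these are updated only from the action taken at $I$ and from $Y_n(I)$. Fixed parameters may depend on the player and the depth. In particular, $I$ is told neither $x_n(I)$ nor $n$.

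### 2.3. Problem statement

The regret against $\pi^\circ$ over the episodes $s,\dots,t$ is

$$R_{s,t}(\pi^\circ):=\sum_{n=s}^{t}\big[U(\pi^\circ,\sigma_n)-U(\pi_n,\sigma_n)\big].$$

In a two-player zero-sum game the second player receives $1-u$. We then set

$$F(\pi):=\min_\sigma U(\pi,\sigma),\qquad v:=\max_\pi F(\pi),$$

and call $v-F(\pi)$ the *exploitability* of $\pi$.

We seek a local rule such that $\max_{\pi^\circ}R_{1,N}(\pi^\circ)\le o(N)$ against all opponents, and $F(\pi_n)\to v$ in zero-sum self-play. The second requirement concerns $\pi_n$ itself. This matters for a local rule, because forming the usual average strategy would again require reach probabilities.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $d(I)$, $D$ | Depth of $I$, and a bound on all depths. |
| $x_n(I)$, $w_n(I)$ | Contributions of the player and of everyone else to reaching $I$. |
| $m_n(I)$, $Y_n(I)$ | Local counter and target. |
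| $\eta_n(I)$, $\alpha_n(I)$ | Local temperature and step-size, see Eq. (3). |
| $\kappa$, $k_d$ | Exponents of the schedules. |
| $F(\pi)$, $v$ | Guaranteed payoff of $\pi$, and value of the game. |

## 3. Convergence and stability guarantees of Layered Q-learning

In this section we present the updates, explain what the separation of timescales achieves, and state the main theorems.

### 3.1. Layered Q-learning updates

Given $\kappa>0$ and exponents $k_1,\dots,k_D$, let

$$\eta_n(I):=m_n(I)^{-\kappa},\qquad \alpha_n(I):=\frac{\eta_n(I)^{k_{d(I)}}}{|\mathcal A(I)|}. \tag{3}$$

The player mixes a Boltzmann distribution with uniform exploration:

$$p_n(a|I)\propto\exp\!\Big(\frac{Q_n(I,a)}{\eta_n(I)}\Big),\qquad \pi_n(a|I):=(1-\eta_n(I))\,p_n(a|I)+\frac{\eta_n(I)}{|\mathcal A(I)|}. \tag{4}$$

For every pair $(I,a)$ played in episode $n$,

$$Q_{n+1}(I,a)=Q_n(I,a)+\frac{\alpha_n(I)}{\pi_n(a|I)}\big[Y_n(I)-Q_n(I,a)\big]. \tag{5}$$

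All other entries are unchanged, and the initial values are arbitrary in $[0,1]$.

At a single information set, Eq. (5) is the individual Q-learning update of [5]. It can also be read as Exp3 [22] with forgetting. With Monte Carlo targets, the scheme is multiple-observer ISMCTS run from the root of the game, with Eq. (4) as the selection rule along the whole simulated play.

### 3.2. Timescale separation along the own history

A smaller exponent $k_d$ means a larger step-size. We require deeper information sets to be faster.

**Assumption 3 (Separation between depths).** The exponents satisfy:

a) $k_D\ge3$;

b) $k_d\ge k_{d+1}+5$ for all $d<D$;

c) $\kappa\,(k_1+D)\le1$.

Assumptions 1–3 are in force in Lemmas 2–4. Parts a) and b) imply

$$k_1+D\ge6D-2\ge2D+2. \tag{6}$$

For reference distributions $p^\circ(I)$, define

$$\Lambda_n(I):=\eta_n(I)\log\sum_a\exp\!\Big(\frac{Q_n(I,a)}{\eta_n(I)}\Big),\qquad \psi_n(I):=\eta_n(I)\,\mathrm{KL}\big(p^\circ(I)\,\|\,p_n(I)\big).$$

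Let $q_n(I,a)$ be the mean of $Y_n(I)$, given $\mathcal F_n$ and that $(I,a)$ is played. We write $\Delta$ for the change from episode $n$ to $n+1$.

**Lemma 2 (Effect of one visit).** *All tables remain in $[0,1]$, and $0\le\psi_n\le\Lambda_n\le C$. Fix $I$ and $n$, omit them from the notation, and let $k=k_{d(I)}$. If $I$ is visited, then*

$$\|\Delta\pi\|_\infty\le C\eta^{k-2},\qquad |\Delta(1/\alpha)|\le C\eta,\qquad |\Delta\Lambda|+|\Delta\psi|\le C\alpha/\eta. \tag{7}$$

*Moreover, if $\mathbb E_I$ is the expectation given $\mathcal F_n$ and the visit, then for $\mathcal F_n$-measurable $p^\circ$,*

$$\frac{\mathbb E_I[\Delta\Lambda]}{\alpha}=\pi\cdot q-\max_aQ(a)+O(\eta),\qquad \frac{\mathbb E_I[\Delta\psi]}{\alpha}\le(\pi-p^\circ)\cdot q+C\eta. \tag{8}$$

To turn Eq. (8) into the terms of Eq. (2), each visit must be given the weight

$$g_n(I):=\frac1{x_n(I)\,\alpha_n(I)}.$$

This weight appears only in the analysis. The next lemma says that it hardly moves. Let $\mathbf 1_n(J)$ indicate a visit to $J$ in episode $n$, and define

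$$E_n:=\sum_{J\in\mathcal I}\frac{\mathbf 1_n(J)}{x_n(J)}\,\eta_n(J),\qquad\text{so that}\qquad \mathbb E[E_n|\mathcal F_n]=\sum_{J\in\mathcal I}w_n(J)\,\eta_n(J). \tag{9}$$

**Lemma 3 (Upper levels are quasi-static).** *For every $I$ and $n$,*

$$|\Delta g_n(I)|+|\Delta(1/\alpha_n(I))|\le C E_n .$$

This is the step that needs Assumption 3b). The factor $1/\alpha_n(I)$ is large, but the ancestors of $I$ change $1/x_n(I)$ so slowly that the product has small increments on average. Weighted sums of $\Delta\psi$ and $\Delta\Lambda$ therefore almost telescope, which gives the following bounds.

For a horizon $N$, put

$$\varepsilon:=N^{-\kappa},\qquad\delta:=N^{-\kappa/2},$$

and call episode $s$ *mature* if $m_s(I)\ge\sqrt N$ for all $I\in\mathcal I$.

**Lemma 4 (Regret on every interval).** *Against any opponents, the following holds a.s. for all large $N$ and all $1\le s\le t\le N$, with $\ell=t-s+1$.*

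*a) We have*

$$\max_{\pi^\circ}R_{s,t}(\pi^\circ)\le C\big(\delta\ell+\varepsilon^{1-k_1-D}+\sqrt N\,\varepsilon^{-D}\big),$$

*and the last term can be dropped if $s$ is mature.*

*b) If $s$ is mature, then $R_{s,t}(\pi_s)\le C\big(\delta\ell+\varepsilon^{-2D-1}\big)$.*

Lemma 2 is proved in Appendix A, and Lemmas 3 and 4 in Appendix B. Part b) compares the learner with its own strategy at the start of the interval. The power of $\varepsilon$ in it does not involve $k_1$, so it remains informative on intervals too short for the learner to adapt.

### 3.3. Theoretical guarantees

The first theorem makes no assumption on the number, payoffs or behaviour of the other players.

**Theorem 1 (Stability and no regret).** *If Assumptions 1–3 hold, then for either target and against any opponents:*

*a) $Q_n(I,a)\in[0,1]$ for all $n$, $I$ and $a$;*

*b) a.s., for all large $N$,*

$$\frac1N\max_{\pi^\circ}R_{1,N}(\pi^\circ)\le CN^{-\kappa/2}.$$

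For self-play, we place the opponent below the deepest level of the first player.

**Assumption 4 (Separation between players).** The game is two-player zero-sum. Both players run Layered Q-learning, each with either target, with a common $\kappa$ and exponents $k_d^{(1)}$, $k_d^{(2)}$ satisfying Assumption 3. Moreover,

$$k_D^{(1)}\ge k_1^{(2)}+3D+3.$$

**Theorem 2 (Convergence of the current strategy).** *If Assumptions 1–4 hold, then a.s., for all large $N$, the strategy of the first player satisfies*

$$v-F(\pi_N)\le CN^{-\kappa/2}\log N.$$

*In particular, every limit point of $(\pi_N)$ is a minimax strategy.*

**Proof of Theorems 1 and 2.** See Appendix C. □

An admissible choice, which requires no knowledge of the game beyond $D$, is

$$\kappa=\frac1{14D},\qquad k_d^{(2)}=3+5(D-d),\qquad k_d^{(1)}=8D+1+5(D-d).$$

Theorems 1 and 2 solve the problem of Section 2.3. The resulting rate, $N^{-1/(28D)}\log N$, has not been optimized. It is much slower than the rate of order $N^{-1/2}$ that non-local methods attain for averaged strategies [12]. The advance lies in how little each information set needs to know.

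## 4. Game-theoretic interpretation

In this section we restate the guarantees in terms of equilibria.

**Definition 1 (Coarse correlated equilibrium).** A distribution over pure strategy profiles is a $\zeta$-coarse correlated equilibrium if no player gains more than $\zeta$ by replacing its component with a fixed strategy.

**Definition 2 (Nash equilibrium).** A $\zeta$-Nash equilibrium is a $\zeta$-coarse correlated equilibrium that is a product distribution.

Let $\mu_N$ be the average of the distributions over pure profiles used in the first $N$ episodes.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that all players satisfy Assumption 3 with a common $\kappa$. Then a.s., for all large $N$:*

*a) $\mu_N$ is a $CN^{-\kappa/2}$-coarse correlated equilibrium;*

*b) in a two-player zero-sum game, the marginals of $\mu_N$ form a $CN^{-\kappa/2}$-Nash equilibrium;*

*c) if two runs satisfy Assumption 4 with the roles exchanged, the current strategies of the two slower players form a $CN^{-\kappa/2}\log N$-Nash equilibrium.*

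**Proof.** The gain from deviating from $\mu_N$ to $\pi^\circ$ is $R_{1,N}(\pi^\circ)/N$, so a) follows from Theorem 1. For the marginals $(\bar\pi,\bar\sigma)$, the two players' maximal average regrets add up to

$$\max_\pi U(\pi,\bar\sigma)-\min_\sigma U(\bar\pi,\sigma).$$

This difference bounds the gain of either player, which gives b). For the pair in c), the same difference is the sum of the two exploitabilities, and Theorem 2 applies. □

Parts a) and b) need no separation between players. When that separation is present, the faster player acts as a Stackelberg follower: over short windows it responds almost optimally to the current $\pi_n$. The slower player then maximizes $F$, which in a zero-sum game means playing minimax.

With Monte Carlo targets, the information sets can also be viewed as separate agents. Theorem 1 then covers the multi-stage systems of [16], in which a job is routed down a tree of agents and the outcomes are adversarial. It gives sublinear regret without any message other than the outcome, and without a common clock.

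## 5. An example without separation

We now show that Assumption 3b) cannot be removed. Consider the following game, with $D=2$.

1. The opponent secretly picks $o\in\{0,\tfrac12\}$ and $l\in\{0,1\}$.
2. At $I$, the learner plays Out and receives $o$, or plays In and moves to $J$.
3. At $J$, it plays L and receives $l$, or plays R and receives $\tfrac14$.

**Proposition 1 (Linear regret).** *Let $k_2\ge3$, $0\le k_1-k_2<1$ and $\kappa(k_1+2)\le1$. For either target, there is an opponent against which*

$$\liminf_{N\to\infty}\frac1N\max_{\pi^\circ}R_{1,N}(\pi^\circ)\ge\frac13\quad\text{a.s.}$$

**Proof.** Since $I$ is visited in every episode, $\eta:=\eta_n(I)=n^{-\kappa}$ and $T_n:=\sum_{j<n}\alpha_j(I)$ are deterministic. Call $T_n\bmod20$ the *phase* of episode $n$. As $\kappa k_1<1$, one period of the phase contains $O(\eta^{-k_1})=o(n)$ episodes, over which $\eta$ changes by a factor $1+o(1)$.

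The opponent plays $o_n=0$ in phases $[0,2)$, and $o_n=\frac12$ otherwise. It plays $l_n=1$ exactly when

$$\pi_n(\mathrm{In}|I)\le\eta\quad\text{and}\quad Q_n(J,\mathrm L)\le\tfrac18.$$

*Step 1: $J$ prefers R.* Uniform exploration ensures that $J$ is visited infinitely often. Let $\gamma_n(a)$ be the step applied to $(J,a)$ in Eq. (5), and zero if that pair is not played. Given a visit, its mean is $\alpha_n(J)$, and these means are not summable over the visits. By the conditional Borel–Cantelli lemma, $\sum_n\gamma_n(a)=\infty$ for both actions. Also, $\gamma_n(a)\to0$.

Hence $Q_n(J,\mathrm R)\to\frac14$. The target of L is zero whenever $Q_n(J,\mathrm L)>\frac18$, so $\limsup_n Q_n(J,\mathrm L)\le\frac18$. It follows that $\pi_n(\mathrm R|J)\to1$, and that $q_n(I,\mathrm{In})\to\frac14$ for either target.

*Step 2: $I$ follows the phase.* For both actions,

$$\Delta Q_n(I,a)=\alpha_n(I)\big[q_n(I,a)-Q_n(I,a)\big]+\xi_n(a),$$

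where $\xi_n(a)=O(\eta^{k_1-1})$ is a martingale difference. Over a period, the squared bounds sum to $O(\eta^{k_1-2})$, a negative power of $n$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the partial sums of $\xi_n(a)$ within a period tend to zero uniformly, a.s.

The recursion is linear and stable. Therefore $Q_n(I,\mathrm{In})\to\frac14$ and $Q_n(I,\mathrm{Out})-y(T_n)\to0$, where $y\in[0,\frac12]$ is the periodic solution of $\dot y=o-y$. In phases $[1,2]$ we have $y\le\frac1{2e}<0.2$. In phases $[3,20)$ we have $y\ge\frac12(1-\frac1e)>0.3$. By Eq. (4), in all late periods,

$$\pi_n(\mathrm{In}|I)\ge\tfrac12\ \text{ in phases }[1,2],\qquad \pi_n(\mathrm{In}|I)\le\eta\ \text{ in phases }[3,20).$$

*Step 3: $J$ misses the good episodes.* Step 2 gives $m_n(J)\ge cn$ eventually. Thus

$$1\le\alpha_n(J)/\alpha_n(I)\le C\eta^{k_2-k_1}.$$

Given $\mathcal F_n$, the mean of $\gamma_n(\mathrm L)$ is $\pi_n(\mathrm{In}|I)\,\alpha_n(J)$. Within a period, these means sum to $O(\eta^{1+k_2-k_1})=o(1)$ over the episodes with $l_n=1$. They sum to at least $\frac12-o(1)$ over the phases $[1,2]$, where $l_n=0$.

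The same estimates hold a.s. for the steps themselves, up to $o(1)$. Indeed, their squared bounds sum to $O(\eta^{2k_2-2-k_1})$, and this exponent is positive. So in each late period, $Q_n(J,\mathrm L)$ rises by $o(1)$ in total and is contracted by a factor of at most $e^{-1/3}$. Hence $Q_n(J,\mathrm L)\to0$.

Eventually $l_n=1$ throughout the phases $[3,20)$, so the strategy (In, L) earns at least $\frac{17}{20}-o(1)$ on average. The learner earns at most $\frac12+o(1)$, because $\pi_n(\mathrm L|J)\to0$. □

The case $k_1=k_2$ is the usual practice of running the same bandit algorithm at every node. In this game, the gap $k_1-k_2$ gives linear regret when it lies in $[0,1)$, and sublinear regret when it is at least $5$.

## 6. Conclusions and outlook

We have shown that local learning suffices in imperfect-information games with perfect recall. Ordering a player's decisions by timescale, as Feudal Q-learning orders its levels, removes the need for reach probabilities. Placing the opponent on a still faster timescale makes the current strategy asymptotically minimax.

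Three questions remain. Theorem 2 says nothing about the current strategy of the faster player, for which we control only the average. Proposition 1 uses an adaptive opponent, so it does not decide whether a common schedule can fail in self-play. Finally, we do not know whether some local rule has a regret exponent independent of the depth.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Multiply Eq. (1) by $x^\circ(I)\pi^\circ(a|I)$ and sum over $(I,a)$. Every terminal node and every information set with a non-empty own history appears exactly once, weighted by its probability under $(\pi^\circ,\sigma)$. Hence

$$U(\pi^\circ,\sigma)=U_0+\sum_Iw^\sigma x^\circ\big(\pi^\circ\cdot q^W-W\big).$$

Here $U_0$ is the sum of $w^\sigma u$ and $w^\sigma W$ over the terminal nodes and information sets with empty own history, so it does not depend on $\pi^\circ$. Subtracting the same identity for $\pi$ gives Eq. (2). □

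*Proof of Lemma 2.* Since $\pi(a)\ge\eta/|\mathcal A(I)|$, the step in Eq. (5) is at most $\eta^{k-1}\le1$. By induction, all targets and tables lie in $[0,1]$. We will use the identities

$$\Lambda=p\cdot Q+\eta H(p),\qquad \psi=\Lambda-p^\circ\cdot Q-\eta H(p^\circ). \tag{A.1}$$

They give $0\le\psi\le\Lambda\le1+\log|\mathcal A(I)|$. Since $p\cdot Q\le\max_aQ(a)\le\Lambda$, they also give

$$p\cdot Q=\max_aQ(a)+O(\eta). \tag{A.2}$$

Assumption 3c) implies $\kappa(k+1)\le1$, that is, $1/m\le\eta^{k+1}$. After a visit the new temperature is at least $\eta/2$, and

$$|\Delta\eta|\le\eta/m\le\eta^{k+2},\qquad \Delta(1/\alpha)\le|\mathcal A(I)|\,m^{\kappa k-1}\le C\eta.$$

As $\|\Delta Q\|_\infty\le\eta^{k-1}$, the vector $Q/\eta$ changes by $O(\eta^{k-2})$. The softmax map is Lipschitz, so $\|\Delta\pi\|_\infty\le C\eta^{k-2}$.

As a function of $Q$, $\Lambda$ has gradient $p$ and a Hessian of norm at most $1/\eta$. Its derivative in $\eta$ is $H(p)$. Together with Eq. (A.1), this gives the last bound in Eq. (7), and also

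$$\Delta\Lambda=p\cdot\Delta Q+O\big(\|\Delta Q\|_2^2/\eta+\eta^{k+2}\big).$$

From Eq. (5),

$$\mathbb E_I[\Delta Q]=\alpha(q-Q),\qquad \mathbb E_I\|\Delta Q\|_2^2\le\sum_a\frac{\alpha^2}{\pi(a)}\le\frac{C\alpha^2}{\eta}.$$

Since $k\ge3$, we have $\alpha/\eta^2\le\eta$. Therefore

$$\mathbb E_I[\Delta\Lambda]/\alpha=p\cdot(q-Q)+O(\eta).$$

Eq. (A.2) and $\|p-\pi\|_1\le2\eta$ now give the first part of Eq. (8). By Eq. (A.1),

$$\mathbb E_I[\Delta\psi]/\alpha=(\pi-p^\circ)\cdot q+\big(p^\circ\cdot Q-\max_aQ(a)\big)+O(\eta).$$

The middle term is non-positive, which gives the second part. □

## Appendix B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By Eq. (7),

$$|\Delta(1/\alpha_n(I))|\le\frac{|\Delta(1/\alpha_n(I))|}{x_n(I)}\le C\,\frac{\mathbf 1_n(I)\,\eta_n(I)}{x_n(I)}\le CE_n.$$

It remains to bound $|\Delta(1/x_n(I))|/\alpha_{n+1}(I)$.

Let $(I_1,a_1,\dots,I_{d-1},a_{d-1})$ be the own history of $I=I_d$. Let $r_j$ and $r_j'$ be the values of $1/\pi(a_j|I_j)$ in episodes $n$ and $n+1$. Changing one factor at a time gives

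$$\Delta\frac1{x_n(I)}=\sum_{j<d}\frac{r_j'-r_j}{x_n(I_j)}\prod_{j<i<d}r_i'. \tag{B.1}$$

Fix $j$ and write $\eta=\eta_n(I_j)$. For $i\ge j$, every play through $I_i$ passes through $I_j$. Hence $m_{n+1}(I_i)\le2m_n(I_j)$, and so $\eta_{n+1}(I_i)\ge\eta/2$. This yields

$$r_i'\le C/\eta\quad(j\le i<d),\qquad 1/\alpha_{n+1}(I)\le C\eta^{-k_d}.$$

Moreover, Eq. (7) gives

$$|r_j'-r_j|=r_jr_j'\,|\Delta\pi_n(a_j|I_j)|\le C\,\mathbf 1_n(I_j)\,\eta^{k_j-4}.$$

After division by $\alpha_{n+1}(I)$, the $j$-th term of Eq. (B.1) is thus at most

$$C\,\frac{\mathbf 1_n(I_j)}{x_n(I_j)}\,\eta^{\,k_j-k_d-3-(d-j)}$$

in absolute value. By Assumption 3b), the exponent is at least $4(d-j)-3\ge1$. Summing over $j$ proves the claim. □

*Proof of Lemma 4.* Fix $N$, $s$ and $t$. For a), it suffices to consider the finitely many pure strategies $\pi^\circ$, and we take $p^\circ=\pi^\circ$. For b), we work on the $\mathcal F_s$-measurable event that $s$ is mature, and take $\pi^\circ=\pi_s$ and $p^\circ=p_s$. In both cases,

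$$\|\pi^\circ(I)-p^\circ(I)\|_1\le2\delta\quad\text{for all }I. \tag{B.2}$$

Set $\chi=0$ for Monte Carlo targets and $\chi=1$ for bootstrapped targets. Define

$$h_n(I):=x^\circ(I)\,g_n(I),\qquad h_n'(I):=h_n(I)-\frac1{\alpha_n(I)},$$

$$X_n:=\sum_{I}\big[-h_n(I)\,\Delta\psi_n(I)+\chi\,h_n'(I)\,\Delta\Lambda_n(I)\big].$$

*Step 1: the mean of $X_n$ dominates the regret.* Information set $I$ is visited with probability $x_n(I)w_n(I)$, and nothing changes there otherwise. By Eqs. (8) and (B.2),

$$\mathbb E[X_n|\mathcal F_n]\ge\sum_Iw_n\Big[x^\circ(\pi^\circ-\pi_n)\cdot q_n+\chi\,(x^\circ-x_n)\big(\pi_n\cdot q_n-\max_aQ_n(a)\big)-C\eta_n\Big]-C\delta.$$

For bootstrapped targets, $q_n=q^W$ with $W(I)=\max_aQ_n(I,a)$. For Monte Carlo targets, $q_n=q^W$ with $W(I)=\pi_n(I)\cdot q_n(I)$, and the second term of Eq. (2) vanishes. In both cases, Lemma 1 and Eq. (9) give

$$U(\pi^\circ,\sigma_n)-U(\pi_n,\sigma_n)\le\mathbb E[X_n+CE_n\,|\,\mathcal F_n]+C\delta. \tag{B.3}$$

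*Step 2: the sum of $X_n$ almost telescopes.* For each $I$, summation by parts gives

$$-\sum_{n=s}^th_n\,\Delta\psi_n=h_s\psi_s-h_t\psi_{t+1}+\sum_{n=s}^{t-1}\psi_{n+1}\,\Delta h_n,$$

$$\sum_{n=s}^th_n'\,\Delta\Lambda_n=h_s'(\Lambda_{t+1}-\Lambda_s)+\sum_{n=s}^{t-1}(\Lambda_{t+1}-\Lambda_{n+1})\,\Delta h_n'.$$

We have $h_t\psi_{t+1}\ge0$, and $\psi$ and $\Lambda$ are bounded. Lemma 3 therefore yields, on every sample path,

$$\sum_{n=s}^tX_n\le B+C\sum_{n=s}^tE_n,\qquad B:=\sum_I\big[h_s\psi_s+C|h_s'|\big]. \tag{B.4}$$

For $n\le N$ we have $\eta_n(I)\ge\varepsilon$ and $1/x_n(I)\le C\varepsilon^{1-D}$. Thus $B\le C\varepsilon^{1-k_1-D}$ in case a). In case b), $\psi_s=0$ and $x^\circ=x_s$, so $B=0$.

*Step 3: concentration.* Split $E_n=E_n^++E_n^-$, where $E_n^+$ collects the terms with $m_n(J)\ge\sqrt N$. Then $\mathbb E[E_n^+|\mathcal F_n]\le C\delta$. Each information set contributes to $E_n^-$ on at most $\sqrt N$ visits, so

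$$\sum_{n=s}^tE_n^-\le C\sqrt N\,\varepsilon^{-D}.$$

This sum is zero if $s$ is mature.

By Eq. (7), the variables $X_n$, $E_n^+$ and $E_n^-$ are bounded in absolute value by $M=C\varepsilon^{-D}$. For each of these sequences, the Azuma–Hoeffding inequality shows that its sum over $s,\dots,t$ differs from the sum of its conditional means by at most

$$M\sqrt{10\,\ell\log N}\le C\big(\delta\ell+\varepsilon^{-2D-1}\big),$$

except with probability $2N^{-5}$. The last bound uses $\log N\le C/\delta$.

There are at most $N^2$ intervals, and a bounded number of sequences for each. By the Borel–Cantelli lemma, a.s. all these estimates hold for all large $N$. Summing Eq. (B.3) and using Eq. (B.4), we obtain

$$R_{s,t}(\pi^\circ)\le B+C\Big(\delta\ell+\varepsilon^{-2D-1}+\sum_{n=s}^tE_n^-\Big).$$

This proves b). It also proves a), because $\varepsilon^{-2D-1}\le\varepsilon^{1-k_1-D}$ by Eq. (6). □

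## Appendix C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Part a) is contained in Lemma 2. For b), apply Lemma 4a) with $s=1$ and $t=N$. Assumption 3c) gives $\varepsilon^{1-k_1-D}\le\varepsilon N\le\delta N$. Together with Eq. (6), it also gives $\kappa(2D+1)\le1$, and hence $\sqrt N\varepsilon^{-D}\le\delta N$. □

*Proof of Theorem 2.* All statements below hold a.s. for all large $N$. Let $L=\lfloor N/2\rfloor$, and call the last $L$ of the first $N$ episodes *late*. Assumptions 3 and 4 give $k_1^{(1)}+D\ge14D-4\ge10D$, so $2D\kappa\le\frac15$.

*Step 1: late episodes are mature.* In each episode $n\le N$, each information set of either player is visited with conditional probability at least $c\varepsilon^{2D}$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, all counters in late episodes are at least

$$cN^{1-2D\kappa}\ge\sqrt N.$$

*Step 2: the first player is quasi-static.* By Step 1, $\eta_n(I)\le C\varepsilon^{1-2D\kappa}$ in late episodes. Write $k=k_D^{(1)}$, the smallest exponent of the first player. Eq. (7) and $\kappa k\le1$ give

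$$\|\pi_{n+1}-\pi_n\|_\infty\le C\varepsilon^{(1-2D\kappa)(k-2)}\le C\varepsilon^{k-2-2D}.$$

Define the block length

$$b:=\big\lceil\varepsilon^{-k_1^{(2)}-D}\big\rceil,$$

which is $o(N)$. By Assumption 4, $\pi_n$ changes by at most $C\varepsilon$ over any $2b$ consecutive late episodes. The same holds for $F(\pi_n)$ and $U(\pi_n,\sigma)$, since $U$ is Lipschitz in $\pi$, uniformly in $\sigma$.

*Step 3: the second player responds almost optimally.* Take a block of late episodes with length in $[b,2b)$, and let $\sigma^\circ$ be a best response to the first player's strategy at its start. By Step 2,

$$U(\pi_n,\sigma^\circ)\le F(\pi_n)+C\varepsilon$$

throughout the block. By Lemma 4a), the regret of the second player on the block is at most $C\delta b$.

Any interval of $\ell\ge b$ late episodes can be partitioned into such blocks. Therefore

$$\sum_{n=s}^tU(\pi_n,\sigma_n)\le\sum_{n=s}^tF(\pi_n)+C\delta\ell. \tag{C.1}$$

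*Step 4: suffix averages.* For $b\le\ell\le L$, let

$$A_\ell:=\frac1\ell\sum_{n=N-\ell+1}^NF(\pi_n).$$

A minimax strategy earns at least $v$ against every $\sigma_n$. Lemma 4a) for the first player, the bound $\varepsilon^{1-k_1^{(1)}-D}\le\varepsilon N$, and Eq. (C.1) thus give

$$A_L\ge v-C\delta. \tag{C.2}$$

Similarly, with $s=N-\ell+1$, the strategy $\pi_s$ earns at least $F(\pi_s)$ against every $\sigma_n$. Eq. (6) for the second player gives $\varepsilon^{-2D-1}\le\varepsilon b$. Hence Lemma 4b) and Eq. (C.1) yield

$$F(\pi_{N-\ell+1})\le A_\ell+C\delta. \tag{C.3}$$

For $b<\ell\le L$, insert Eq. (C.3) into the identity $\ell A_\ell=(\ell-1)A_{\ell-1}+F(\pi_{N-\ell+1})$. This gives

$$A_\ell\le A_{\ell-1}+\frac{C\delta}{\ell-1}.$$

Summing over $\ell$ and using Eq. (C.2), we find $A_b\ge v-C\delta\log N$. Finally, $F(\pi_N)\ge A_b-C\varepsilon$ by Step 2, which proves the bound. The claim on limit points follows from the continuity of $F$. □
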